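# On the Best Possible In-Sample Error of Compressed Nyström Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression is often accelerated by selecting $p$ columns of the kernel matrix and compressing them into $m\le p$ features. We determine by how much the expected in-sample error of such features must exceed that of kernel ridge regression, for the worst noise-free response. Let $d\ge1$ bound the maximal marginal degrees of freedom, and let $\kappa\ge1$ bound the ratio of the largest kernel eigenvalue to the ridge. For $m\ge d$, every construction that does not use the responses has worst-case relative excess error at least of order $d^2/(mp)$. A simple Gaussian compression of uniformly sampled columns, followed by unpenalized least squares, attains this order when $m\ge128d$ and $p\ge16d\log\kappa$. Compression by a randomized SVD does not. For fixed $d,\kappa$, growing $m$ and any $p\ge2m$, its worst-case excess has exact order $(d/m)^{4/3}$, whereas $m$ uncompressed uniform columns give $(0.6476\ldots+o(1))(d/m)^2$.

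*Keywords:* kernel regression, Nyström method, randomized SVD, lower bounds

## 1. Introduction

Kernel ridge regression fits a response vector $z\in\mathbb R^n$ by $z_K=K(K+n\lambda I)^{-1}z$, where $K$ is the kernel matrix of $n$ input points. A direct solution takes $O(n^3)$ operations. The Nyström method [22] lowers this cost by working with $p$ sampled columns of $K$.

Bach [2] proved that $O(d/\delta)$ uniform columns, times a logarithmic factor, preserve the expected in-sample error within a factor $1+\delta$, even with noisy responses. Here $d$ is the maximal marginal degrees of freedom. Non-uniform sampling replaces $d$ by the effective dimension [1, 18]. These results keep the ridge of the original problem, and in that setting order $d/\delta$ features are necessary (Section 4). Lower bounds on the number of kernel entries read were given in [3, 11].

The sampled columns can be compressed further. Li et al. [17] do this with the randomized SVD [13], and related low-rank approximations are analysed in matrix norms in [5, 10]. Pourkamali-Anaraki and Becker [19] observed that, for particular sets of columns, adding a column can worsen a truncated Nyström approximation. Trokicić and Todorović [20] applied the method of [17] to regression with $m$ features built from $p>m$ columns. They report that it usually outperforms $m$ plain columns. They also state a $1+6\delta$ guarantee for the noise-free in-sample error, with $m$ fixed and $p$ growing only like $\delta^{-1/2}$.

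In this paper we determine how far a guarantee of this kind can go. The excess error $\Delta$ is defined in Section 2. Our lower bounds hold for every predictor that is linear in the features, and our upper bounds use unpenalized least squares.

- For $d\le m\le p$, no method that ignores the responses can guarantee $\Delta<2^{-15}d^2/(mp)$, however it selects and combines the columns (Theorem 3.7). In particular, the guarantee stated in [20] does not hold.
- A different compression gives $\Delta\le768\,d^2/(mp)$ when $m\ge128d$ and $p\ge16d\log\kappa$ (Theorem 3.8). In this range the optimal trade-off is $mp\asymp d^2/\delta$. The bound of [2] corresponds to $mp$ of order at least $d^2/\delta^2$.
- For fixed $d,\kappa$ and $m\to\infty$, we find the exact leading constant for plain Nyström features (Theorem 3.9). For $p\ge2m$ we find the exact order for the randomized SVD with any number of power steps (Theorem 3.10). The randomized SVD is polynomially worse than no compression, and a more accurate SVD is worse still.

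Section 2 describes the error measure and the algorithms, and Section 3 contains the proofs. The last two sections compare the methods and conclude.

## 2. Regression with compressed features

### 2.1. The excess error

For $d,\kappa\ge1$, let $\mathcal K(d,\kappa)$ be the set of pairs $(K,\lambda)$, with $K$ positive semi-definite of any order $n$ and $\lambda>0$, such that
$$n\max_i\,[K(K+n\lambda I)^{-1}]_{ii}\le d,\qquad \|K\|\le\kappa\,n\lambda .$$

A *$(p,m)$-method* assigns to $(K,\lambda)$ a random subspace $V\subset\mathbb R^n$ of dimension at most $m$, contained in the span of at most $p$ columns of $K$. The method may inspect all of $K$, but not $z$. The space $V$ is the column space of the feature matrix, and $P$ denotes the orthogonal projector onto it. We define
$$\Delta=\sup_{z\ne0}\frac{\mathbb E\|z-Pz\|^2}{\|z-z_K\|^2}-1 .$$
Least squares on the features returns $Pz$, and no predictor that is linear in the features has a smaller error.

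From now on we divide $K$ by $n\lambda$, so that the ridge equals one, and write $K\in\mathcal K(d,\kappa)$. Then
$$\Delta\le\delta\iff \mathbb E(I-P)\preceq(1+\delta)(I+K)^{-2}.\tag{1}$$
Put $h(\sigma)=\sigma/(1+\sigma)$. For $\alpha\ge0$,
$$f\le\alpha h+\beta\ \text{ on }[0,\kappa]\quad\Longrightarrow\quad n\,f(K)_{ii}\le\alpha d+\beta n\ \text{ for all } i.\tag{2}$$
Let $c_0=\max_{y>0}y^{-1}\log(1+y^2)=0.8047\ldots$ Since $1/h(\sigma)=1+1/\sigma$, for $0\le\sigma\le\kappa$ and $\eta>0$ we have
$$\log\Big(1+\frac{\sigma^2}\eta\Big)\le F(\eta)h(\sigma),\qquad F(\eta):=\frac{c_0}{\sqrt\eta}+\log\Big(1+\frac{\kappa^2}\eta\Big)\le\frac2{\sqrt\eta}+2\log\kappa.\tag{3}$$

Repeating each data point $t$ times replaces $K$ by $K\otimes J_t/t$, where $J_t$ is the all-ones matrix. This preserves $d$ and $\kappa$. The isometry $z\mapsto z\otimes\mathbf 1_t/\sqrt t$ maps each old column to a multiple of its copies.

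### 2.2. Nyström and RNyström features

Let $S$ be a uniform random $p$-subset of $\{1,\dots,n\}$, and put $C=K(:,S)$ and $W=K(S,S)$. Plain Nyström features (**NF**) have $m=p$ and $V=\operatorname{range}(C)$.

The randomized SVD with $q\ge1$ power steps (**RNF**$_q$) gives
$$V=\operatorname{range}(CW^q\Omega),$$
where $\Omega\in\mathbb R^{p\times m}$ is standard Gaussian. Algorithm 2 of [20] is the case $q=1$. Our $m$ includes the oversampling columns; discarding them afterwards only shrinks $V$. We write $q=\infty$ for exact truncation, where $V=\operatorname{range}(CQ)$ and $Q$ contains $m$ leading eigenvectors of $W$.

### 2.3. Whitened features

The optimal method applies a negative power of $W$ in place of a positive one.

**Algorithm 1 (WNF).** Input: data, kernel, and integers $m\le p$.

1. Sample $S$, and compute $C$ and $W$.
2. Draw independent standard Gaussian matrices $\Omega_1,\Omega_2\in\mathbb R^{p\times\lfloor m/2\rfloor}$.
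3. Form the feature matrix $\big[\,C(W^+)^{1/2}\Omega_1,\ C\Omega_2\,\big]$.
4. Return the least squares regressor on these features.

The algorithm uses $np$ kernel evaluations and $O(npm+p^3)$ operations, and it does not depend on $\lambda$. Its first block is a random projection of the usual Nyström features. The same device was applied to other feature maps in [14].

## 3. Analysis of the excess error

We begin with two known results.

**Theorem 3.1** ([6, Theorem II.13], [13, Proposition 10.1]). *Let $G\in\mathbb R^{N\times k}$ be standard Gaussian with $N\ge k$, and let $t>0$. Each of the events $s_{\min}(G)<\sqrt N-\sqrt k-t$ and $\|G\|>\sqrt N+\sqrt k+t$ has probability at most $e^{-t^2/2}$. If $N\ge k+2$, then $\mathbb E\operatorname{tr}(G^TG)^{-1}=k/(N-k-1)$.*

**Theorem 3.2** ([12] combined with [21, Lemma 3.4]). *Let $X_1,\dots,X_p$ be drawn uniformly without replacement from a finite list of symmetric matrices, and let $X_0$ be a fixed symmetric matrix. Then*
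$$\mathbb E\operatorname{tr}\exp\Big(X_0+\sum_{j=1}^pX_j\Big)\le\operatorname{tr}\exp\big(X_0+p\log\mathbb Ee^{X_1}\big).$$

Our main tool compares a uniform sample of columns with ridge regression on all columns. For determinantal sampling there is an identity of this form [7], and comparisons between determinantal and independent sampling appear in [8, 16]. We need a leading factor close to one and no logarithmic oversampling. The idea of following the expected residual through rank-one updates comes from [4].

**Lemma 3.3.** *Let $A$ have $n$ columns, let $\eta>0$, and let $T\ge n\max_i[\log(I+A^TA/\eta)]_{ii}$. Let $\pi$ be the probability that a Poisson variable with mean $T$ is at most $p$. Then, for every $y$,*
$$\mathbb E\min_{\operatorname{supp}x\subset S}\|y-Ax\|^2\le\frac1\pi\min_x\big(\|y-Ax\|^2+\eta\|x\|^2\big).$$

*Proof.* Let $a_i$ be the columns of $A$, and put $Z(s)=I+sAA^T$ for $0\le s\le1/\eta$. Independently for each $i$, mark $i$ at the first point of a Poisson process with rate
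$$\rho_i(s)=a_i^TZ(s)^{-1}a_i=[A^TA(I+sA^TA)^{-1}]_{ii}.$$
Let $R(s)$ project onto the orthogonal complement of the columns marked by time $s$, and let $X(s)=\mathbb ER(s)$. Then $X$ is continuously differentiable and $X(0)=I$. Also $X(s)\succ0$, because with positive probability nothing is marked.

Marking $i$ subtracts $Ra_ia_i^TR/(a_i^TRa_i)$ from $R$, with the convention $0/0=0$. For every vector $v$, the Cauchy–Schwarz inequality gives
$$(v^TXa_i)^2\le\mathbb E\Big[\frac{(v^TRa_i)^2}{a_i^TRa_i}\Big]\;a_i^TXa_i .$$
Therefore
$$(X^{-1})'=-X^{-1}X'X^{-1}\succeq\sum_{i:\,a_i\ne0}\frac{\rho_i}{a_i^TXa_i}\,a_ia_i^T.$$
Let $u=\max_s\|Z(s)^{1/2}X(s)Z(s)^{1/2}\|$. Then $a_i^TXa_i\le u\rho_i$, and integration yields $X(s)^{-1}\succeq I+sAA^T/u$. If $u>1$, this gives $X(s)^{-1}\succ Z(s)/u$ for all $s$, which is impossible at a maximizing $s$. Hence
$$y^TX(1/\eta)y\le y^TZ(1/\eta)^{-1}y=\min_x\big(\|y-Ax\|^2+\eta\|x\|^2\big).$$

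The integral of $\rho_i$ is $[\log(I+A^TA/\eta)]_{ii}\le T/n$. So the marked set can be coupled to lie inside the set obtained from a Poisson$(T)$ number of independent uniform draws. With probability $\pi$ there are at most $p$ draws. Conditionally on this event, the drawn set can be enlarged to a uniform $p$-subset. The residual is nonnegative and does not increase when the set grows, which proves the claim. □

For $T<p$, the Chernoff bound gives $1-\pi\le e^{p-T}(T/p)^p$. For $T=p/2$ we obtain $1/\pi\le\omega:=(1-e^{-p/6})^{-1}$.

**Corollary 3.4.** *Let $B\succ0$ be a function of $K$, and let $D$ be a positive multiple of $I$ or of $K$. If $\eta>0$ and*
$$n\big[\log\big(I+(K^2B^{-1}+D)/\eta\big)\big]_{ii}\le p/2\quad\text{for all } i,\tag{4}$$
*then*
$$\mathbb E\big(B+C\,D(S,S)^+C^T\big)^{-1}\preceq\omega\big(B+K^2(D+\eta I)^{-1}\big)^{-1}.$$

*Proof.* Apply Lemma 3.3 with $A=\binom{B^{-1/2}K}{D^{1/2}}$ and $y=\binom{B^{-1/2}z}{0}$. Then
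$$\|y-Ax\|^2=(z-Kx)^TB^{-1}(z-Kx)+x^TDx .$$
The two minima in the lemma are the quadratic forms in $z$ of the two inverses in the statement. When $D$ is a multiple of $K$, this uses $\ker W\subset\ker C$. □

The next lemma handles the compression step. It uses the splitting of the spectrum from [13]; see [9] for related bounds on expected projections. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order.

**Lemma 3.5.** *Let $P$ project onto the span of $m$ independent $N(0,\Gamma)$ vectors. If $0\le k\le m-3$, $\tau>0$ and $\sum_{j>k}\lambda_j(\Gamma)\le\tau(m-k-2)$, then $\mathbb E(I-P)\preceq(I+\Gamma/\tau)^{-1}$.*

*Proof.* We may take $\Gamma=\operatorname{diag}(\lambda_j)$. The span is the range of a matrix $Z$ with rows $\sqrt{\lambda_j}\,g_j^T$, where the $g_j\in\mathbb R^m$ are independent standard Gaussian vectors. By invariance under sign changes of coordinates, $\mathbb E(I-P)$ is diagonal.

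Fix $i$. Let $g$ be the component of $g_i$ orthogonal to $\{g_j:j\le k,\ j\ne i\}$, and put $x=g/\|g\|^2$. Then $\mathbb E\|x\|^2\le1/(m-k-2)$. The vector $Zx$ has $i$-th coordinate $\sqrt{\lambda_i}$, and its other coordinates with $j\le k$ vanish. The remaining $g_j$ are independent of $x$, so
$$\mathbb E(I-P)_{ii}\le\mathbb E\|e_i-tZx\|^2\le(1-t\sqrt{\lambda_i})^2+t^2\tau .$$
The minimum of the right side over $t$ is $\tau/(\tau+\lambda_i)$. □

We also need two facts about the sampled matrices. Put $\Phi=K^{1/2}(:,S)$, so that $C=K^{1/2}\Phi$ and $W=\Phi^T\Phi$. Define
$$\hat K=\frac np\Phi\Phi^T,\qquad M=\frac npCC^T=K^{1/2}\hat KK^{1/2},\qquad L=CW^+C^T\preceq K .$$

**Lemma 3.6.** *Let $K\in\mathcal K(d,\kappa)$.*

*(i) There is an integer $k\le2d$ such that $\sum_{j>k}\lambda_j(Y)\le2d$ for every $S$ and every $Y\in\{K,\hat K,M,L\}$.*

*(ii) If $p\ge64d$, then $\hat K\succeq\frac34K-\frac14I$ with probability at least $1-de^{-p/(32d)}$.*

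*Proof.* (i) Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at most one. Its range has codimension $k\le2\operatorname{tr}h(K)\le2d$. By (2), both $n(K\Pi)_{ii}$ and $n(K^2\Pi)_{ii}$ are at most $2d$. Hence $\operatorname{tr}(\Pi Y)\le2d$ in all four cases. Ky Fan's principle gives $\sum_{j>k}\lambda_j(Y)\le\operatorname{tr}(\Pi Y)$.

(ii) Let $H=h(K)$, and let $\psi_i$ be the columns of $H^{1/2}$, so that $n\|\psi_i\|^2\le d$. Put
$$U=(I+K)^{-1/2}(K-\hat K)(I+K)^{-1/2}=H-\frac np\sum_{i\in S}\psi_i\psi_i^T.$$
It suffices to bound the probability that $\lambda_1(U)>1/4$. Let $\theta=p/(4d)$ and $g=\theta^2d/(2p)=p/(32d)\ge2$. Theorem 3.2, together with $\log x\le x-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\mathbb E\operatorname{tr}e^{\theta U}\le\operatorname{tr}e^{gH}$. Since $\mathbb EU=0$ and $0\preceq H\preceq I$,
$$\mathbb E\operatorname{tr}(e^{\theta U}-\theta U-I)\le(e^g-1)\operatorname{tr}H\le(e^g-1)d .$$
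The trace on the left is nonnegative. If $\lambda_1(U)>1/4$, it is at least $e^{2g}-2g-1\ge e^g(e^g-1)$. Markov's inequality finishes the proof. □

We can now prove the main results. The lower bound uses a subspace that stays away from all sparse vectors, in the manner of Kashin [15].

**Theorem 3.7.** *Let $1\le d\le m\le p$, and let $n$ be a multiple of $128p$. There is a matrix $K\in\mathcal K(d,1)$ of order $n$ on which every $(p,m)$-method has*
$$\Delta\ge2^{-15}\frac{d^2}{mp}.$$

*Proof.* By repeating points, it suffices to treat $n=128p$. Let $G\in\mathbb R^{64p\times n}$ be standard Gaussian. Apply Theorem 3.1 with $t=4\sqrt p$ to $G^T$ and to every submatrix formed by $p$ columns of $G$. The total failure probability is at most $((128e)^p+1)e^{-8p}<1$. So there is a full-rank $G$ with $\|G\|\le24\sqrt p$ and $\|Gx\|\ge3\sqrt p\,\|x\|$ for all $p$-sparse $x$. The projector $\Pi$ onto its row space satisfies $\|\Pi x\|\ge\|x\|/8$ for these $x$. Set
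$$K=a\Pi+b(I-\Pi),\qquad a=\frac d{128p},\qquad b=\frac{a^2p}{2m}=2^{-15}\frac{d^2}{mp}.$$
Since $b\le a=d/n\le1$, we have $K\in\mathcal K(d,1)$.

Every $v\in V$ equals $Kx$ for some $p$-sparse $x$. Thus $\|v\|\ge a\|x\|/8$ and $\|(I-\Pi)v\|\le b\|x\|\le8(b/a)\|v\|$. Summing over an orthonormal basis of $V$ gives
$$\operatorname{tr}\big((I-\Pi)P\big)\le64mb^2/a^2=32pb .$$
The kernel of $\Pi$ has dimension $64p$, so it contains a fixed unit vector $z$ with $\mathbb E\|Pz\|^2\le b/2$. For this vector $\|z-z_K\|^2=(1+b)^{-2}$. Therefore $1+\Delta\ge(1+b)^2(1-b/2)\ge1+b$. □

**Theorem 3.8.** *Let $K\in\mathcal K(d,\kappa)$, $128d\le m\le p\le n$ and $p\ge16d\log\kappa$. Then WNF satisfies*
$$\Delta\le768\frac{d^2}{mp}.$$

*Proof.* Put $\tau=8d/m\le1/16$, $\eta=128d^2/(mp)\le1/128$ and $X=\mathbb E(I-P)$. Given $S$, the columns of the two feature blocks are Gaussian, with covariances $L$ and a multiple of $M$. Since $\lfloor m/2\rfloor-2d-2\ge m/4$, Lemmas 3.5 and 3.6(i) apply to each block and give
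$$X\preceq\mathbb E(I+L/\tau)^{-1},\qquad X\preceq\mathbb E(I+M/\tau)^{-1}.$$

For the first expectation, use Corollary 3.4 with $B=I$ and $D=\tau K$. From $\tau\sigma\le\tau h(\sigma)+\sigma^2$ we get
$$\log\Big(1+\frac{\sigma^2+\tau\sigma}\eta\Big)\le\log\Big(1+\frac{2\sigma^2}\eta\Big)+\frac\tau\eta h(\sigma).$$
By (2) and (3), the left side of (4) is at most $dF(\eta/2)+d\tau/\eta\le p/4+p/8+p/16$. Hence
$$X\preceq\omega\big(I+K^2(\tau K+\eta I)^{-1}\big)^{-1}.\tag{5}$$

For the second expectation, take $B=I$, $D=(\tau p/n)I$, and $1/4$ in place of $\eta$. The left side of (4) is at most $dF(1/4)+4\tau p\le p/32+p/8+p/4$. Since $\tau p/n+1/4\le1/2$,
$$X\preceq\omega(I+2K^2)^{-1}.\tag{6}$$

For $Y\succ0$, the relation $X\preceq\omega Y^{-1}$ is equivalent to $X^{1/2}YX^{1/2}\preceq\omega I$, which is preserved by averaging over $Y$. So (5) and (6) give $X\preceq\omega\,\varphi(K)^{-1}$, where
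$$\varphi(\sigma)=1+\sigma^2+\frac{\sigma^2}{2(\tau\sigma+\eta)}.$$
The inequality $\sigma^2/u\ge6\sigma-9u$, with $u=\tau\sigma+\eta$, shows that
$$\varphi(\sigma)\ge(1+\sigma)^2-\tfrac92\eta\ge(1-\tfrac92\eta)(1+\sigma)^2 .$$
Finally $e^{-p/6}\le p^{-2}\le\eta/2$, because $p\ge128$. By (1), $1+\Delta\le(1-5\eta)^{-1}\le1+6\eta$. □

The span of all sampled columns contains the WNF space. Taking $m=p$, we see that NF has $\Delta\le768(d/p)^2$ under the same assumptions. For NF the leading constant can be found exactly.

**Theorem 3.9.** *Fix $d,\kappa\ge1$. As $p\to\infty$, the supremum of $\Delta$ for NF over matrices in $\mathcal K(d,\kappa)$ of order $n\ge p$ is $(c_0^2+o(1))(d/p)^2$, where $c_0^2=0.6476\ldots$*

*Proof.* Fix $\theta>1$ and let $\eta=(\theta c_0d/p)^2$. By (2) and (3), Lemma 3.3 applies with $A=K$ and $T=dF(\eta)$. Since $(1+\sigma)^2\le(1+\eta)(1+\sigma^2/\eta)$, it gives
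$$\mathbb E(I-P)\preceq\pi^{-1}(I+K^2/\eta)^{-1}\preceq\pi^{-1}(1+\eta)(I+K)^{-2}.$$
Here $T/p\to1/\theta$, so $1-\pi$ is exponentially small in $p$. Letting $\theta\downarrow1$ proves the upper bound.

For the lower bound, fix $x>0$ and $f\in(1-e^{-x},1)$. Put
$$N=\lceil p/x\rceil,\qquad a=d/N,\qquad b=a^2(1-f)/f,\qquad z=\mathbf 1_N/\sqrt N,$$
and let $K=a(I-zz^T)+bzz^T$. For large $p$ we have $b\le a\le1$, so $K\in\mathcal K(d,1)$. Consider the columns indexed by a set $J$ of size $\phi N$. By symmetry, the projection of $z$ onto their span is a multiple of $K\mathbf 1_J$. Hence
$$\|z-Pz\|^2=\frac{a^2(1-\phi)}{a^2(1-\phi)+b^2\phi},$$
which is at least $1/(1+b)$ when $\phi\le f$.

Now repeat every point $t$ times and let $t\to\infty$. The original indices of the $p$ sampled points become independent and uniform. For such draws, the fraction $\phi$ of indices that occur has mean tending to $1-e^{-x}$. By McDiarmid's inequality, $\Pr(\phi>f)$ is exponentially small in $p$. Since $\|z-z_K\|^2=(1+b)^{-2}$, the supremum of $\Delta$ is at least
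$$(1-o(1))\,b=(1-o(1))\,x^2\,\frac{1-f}f\Big(\frac dp\Big)^2.$$
Letting $f\downarrow1-e^{-x}$ gives the constant $x^2/(e^x-1)$. Its maximum is $c_0^2$, by the substitution $x=\log(1+y^2)$. □

It remains to analyse the randomized SVD. Put $r=2q+1$ and $\gamma=1+1/r$. Thus $\gamma=4/3$ for $q=1$, and $\gamma=1$ for $q=\infty$.

**Theorem 3.10.** *Let $q\in\{1,2,\dots,\infty\}$.*

*(a) If $K\in\mathcal K(d,\kappa)$ and $2048d\le m\le p\le n$, then RNF$_q$ satisfies*
$$\Delta\le64\,(16d/m)^\gamma+(1+\kappa)^2d\,e^{-p/(32d)}.$$

*(b) There are absolute constants $c_1,C_1>0$ with the following property. For all $d\ge1$, $m\ge C_1d$ and $p\ge2m$, there are arbitrarily large data sets on the real line, with repeated points, for which the Gaussian kernel with $\lambda=1/d$ belongs to $\mathcal K(d,1)$ and RNF$_q$ has*
$$\Delta\ge c_1(d/m)^\gamma .$$

*Proof of (a).* Let $\epsilon=(16d/m)^\gamma$, so that $(16d/m)^2\le\epsilon\le1/128$. By Lemma 3.6(i), $\lambda_j(K)$ and $\lambda_j(\hat K)$ are at most $4d/j$ for $j\ge4d$. We first show that, for each $S$, there is a matrix $Y\succeq I$ with
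$$\mathbb E[I-P\mid S]\preceq Y^{-1},\qquad Y\succeq I-K+M/\epsilon.\tag{7}$$

Let $q$ be finite. The columns of $CW^q\Omega$ have covariance proportional to $\Gamma=K^{1/2}\hat K^rK^{1/2}$. Weyl's inequality for singular values of a product gives $\lambda_{2j-1}(\Gamma)\le\lambda_j(K)\lambda_j(\hat K)^r$. Hence $\lambda_i(\Gamma)\le(8d/i)^{r+1}$ for $i\ge8d$. With $k=\lceil m/2\rceil$,
$$\sum_{i>k}\lambda_i(\Gamma)\le\int_{m/2}^\infty(8d/x)^{r+1}dx=\frac m{2r}\epsilon^r\le(m-k-2)\epsilon^r.$$
Lemma 3.5 and the inequality $x^r\ge x-1$ for $x\ge0$ give (7) with $Y=I+\Gamma/\epsilon^r$.

For $q=\infty$, the space $V$ is the range of $K^{1/2}\hat K_mK^{1/2}$, where $\hat K_m$ is a best rank-$m$ approximation of $\hat K$. Since $\hat K_m\succeq\hat K-\epsilon I$, we can take $Y=I+K^{1/2}\hat K_mK^{1/2}/\epsilon$.

On the event of Lemma 3.6(ii) we have $4M\succeq3K^2-K$. Therefore
$$Y\succeq B+\frac M{2\epsilon},\qquad B:=I-2K+3K^2\succeq\tfrac13(I+K)^2 .$$
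Apply Corollary 3.4 with this $B$, $D=(2\epsilon p/n)I$ and $\eta=8\epsilon$. We have $K^2B^{-1}\preceq3h(K)^2$ and $\log(1+x^2)\le x$ for $x\ge0$. By (2), the left side of (4) is at most $d/\sqrt\epsilon+p/4\le p/2$. Hence
$$\mathbb E(I-P)\preceq\omega\Big(B+\frac{K^2}{10\epsilon}\Big)^{-1}+de^{-p/(32d)}I .$$
Since $\sigma^2/(10\epsilon)-4\sigma\ge-40\epsilon$, we have $B+K^2/(10\epsilon)\succeq(1-40\epsilon)(I+K)^2$. Also $e^{-p/6}\le\epsilon$, so
$$\frac{\omega}{1-40\epsilon}\le\frac1{1-41\epsilon}\le1+64\epsilon .$$
The claim follows from (1) and $I\preceq(1+\kappa)^2(I+K)^{-2}$. □

*Proof of (b).* **The data.** Let $\Lambda=2^{36}$, $N=\Lambda m$ and $\nu=\lceil m/d\rceil\le m$. Take any integer $t$ with $n=(N+2\nu)t\ge p$, and put
$$a=\frac d{N+2\nu},\qquad b=\frac12\Big(\frac a{4\Lambda}\Big)^\gamma,\qquad\rho=1-\frac b{a\nu}.$$
Place $t$ points at each of $s,2s,\dots,Ns$; we call these the *groups*. Place $\nu t$ points at each of $0$ and $-\sqrt{\log(1/\rho)}$; we call these the *pair*. Use the kernel $e^{-(x-x')^2}$ and $\lambda=1/d$. The normalized matrix has diagonal entries $d/n=a/t$, so $n\,h(K)_{ii}\le d$.

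We first analyse the limit $s\to\infty$. The limiting matrix is block diagonal. It has a block $(a/t)J_t$ for each group, and for the pair it has the block
$$b'vv^T+bzz^T,\qquad b'=a\nu(1+\rho).$$
Here $v$ is the positive constant unit vector on the pair, and $z$ is obtained from $v$ by changing the sign at one of the two locations. We have $1/(\Lambda+2)\le b'=\|K\|\le4/\Lambda<1$.

**Good samples.** Call a group *heavy* if it contains at least $p/(8N)$ sampled points. Call $S$ *good* if more than $3m/2$ groups are heavy and the pair contains at most $p\nu/m$ sampled points.

A fixed set holding a fraction $\phi$ of the data receives at least $j$ sampled points with probability at most $\binom pj\phi^j$. With $j=\lceil p\nu/m\rceil\ge2\nu$, the condition on the pair therefore fails with probability at most $(2e/\Lambda)^j\le4^{-\nu}$.

If at most $3m/2$ groups are heavy, then the pair and some $\lfloor3m/2\rfloor$ groups together contain at least $7p/8$ sampled points. They hold a fraction at most $4/\Lambda$ of the data. There are at most $(2\Lambda)^{3m/2}\le(2\Lambda)^{3p/4}$ choices of these groups, so this event has probability at most
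$$(2\Lambda)^{3p/4}\,2^p\,(4/\Lambda)^{7p/8}=2^{-p}.$$
Thus $S$ fails to be good with probability at most $2\cdot4^{-m/d}$. Since $b$ is at least an absolute constant times $(d/m)^{4/3}$, this probability is at most $b/4$ when $C_1$ is large enough.

**The error for a good sample.** Write $v_S,z_S\in\mathbb R^p$ for the restrictions to $S$. The pair block of $W$ is $W_0=b'v_Sv_S^T+bz_Sz_S^T$. If the pair is sampled, this block has positive entries. Let $w$ be its Perron vector, and put
$$\alpha=\frac{b\,z_S^Tw}{b'\,v_S^Tw}.$$
If the pair is not sampled, put $\alpha=0$. In both cases $|\alpha|\le b/b'$. As $b\le d/(8\Lambda^2m)$ and $m\ge2d$, it follows that $\alpha^2\le b/8$.

Consider
$$y=C^T(z-\alpha v)=bz_S-\alpha b'v_S.$$
This vector is zero, or it lies in the range of $W_0$ and is orthogonal to $w$. The range has dimension at most two, so $Wy=\theta_0y$ with $0\le\theta_0\le b\|z_S\|^2$. Moreover $\|y\|\le2b\|z_S\|$ and $\|z_S\|^2\le p/(2mt)$. With $\theta=ap/(8Nt)$ and $\beta=4\Lambda b/a\le1/2$, these bounds become
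$$\theta_0\le\beta\theta,\qquad\|y\|^2\le\beta^2a\theta/\Lambda.\tag{8}$$

For a heavy group $j$, let $w_j$ be the normalized indicator of its sampled points. It is an eigenvector of $W$ with eigenvalue $\theta_j\ge\theta$. For any $x\in\mathbb R^p$, the part of $Cx$ on this group has squared norm $a\theta_j(w_j^Tx)^2$.

Let $q$ be finite, and let $G$ have rows $w_j^T\Omega$ for the heavy groups. Then $G$ is standard Gaussian, has more than $3m/2$ rows, and is independent of $\Omega^Ty$. For $x=W^q\Omega\xi$ we have
$$\|Cx\|^2\ge a\theta^r\|G\xi\|^2,\qquad(z-\alpha v)^TCx=\theta_0^q\,y^T\Omega\xi .$$
The quantity $\|P(z-\alpha v)\|^2$ is the maximum over $\xi\ne0$ of $((z-\alpha v)^TCx)^2/\|Cx\|^2$. By Theorem 3.1 and (8),
$$\mathbb E_\Omega\|P(z-\alpha v)\|^2\le\frac{\theta_0^{2q}\|y\|^2}{a\theta^r}\cdot\frac m{m/2-1}\le\beta^{r+1}=2^{-r}b\le\frac b8 .$$

For $q=\infty$, more than $m$ eigenvalues of $W$ are at least $\theta>\theta_0$. Every choice of $m$ leading eigenvectors is then orthogonal to $y$, and $P(z-\alpha v)=0$.

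In both cases $\mathbb E[\|Pz\|^2\mid S]\le2\alpha^2+b/4\le b/2$. Counting only good samples,
$$\frac{\mathbb E\big[\mathbf 1_{\rm good}\|z-Pz\|^2\big]}{\|z-z_K\|^2}\ge(1+b)^2\Big(1-\frac{3b}4\Big)>1+b .\tag{9}$$

**Finite separation.** For good $S$ and finite $q$, the limiting matrix $CW^q\Omega$ has full column rank almost surely, so $P$ converges as $s\to\infty$. For $q=\infty$, every limit point of the leading eigenspaces is a leading eigenspace of the limiting $W$. The limiting $C$ is injective on it, so the bound on $\|Pz\|$ passes to the limit as well.

By Fatou's lemma, the ratio in (9) exceeds $1+b$ for all large $s$, and for such $s$ we also have $\|K\|\le1$. Hence $\Delta>b\ge c_1(d/m)^\gamma$, with $c_1=\frac12(4\Lambda(\Lambda+2))^{-4/3}$. □

## 4. Comparison of the methods

Table 1 collects the results.

**Table 1.** Worst-case $\Delta$ over $\mathcal K(d,\kappa)$, for fixed $d,\kappa\ge1$ and $m\to\infty$.

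| Method | Columns | Excess error |
|---|---|---|
| Exact truncation | any $p\ge2m$ | $\Theta(d/m)$ |
| Randomized SVD, $q$ power steps | any $p\ge2m$ | $\Theta\big((d/m)^{1+1/(2q+1)}\big)$ |
| RNF of [20] | any $p\ge2m$ | $\Theta\big((d/m)^{4/3}\big)$ |
| NF | $p=m$ | $(0.6476\ldots+o(1))(d/m)^2$ |
| WNF, and the best $(p,m)$-method | any $p\ge m$ | $\Theta\big(d^2/(mp)\big)$ |

**The guarantee stated in [20].** The main theorem of that paper asserts a factor $1+6\delta$ whenever $p$ exceeds the target rank and
$$p\ge2\log n\sqrt{0.6\,d\log n/\delta}+t\,\|K\|\lambda\delta .$$
Here $K$ is unnormalized, and $t$ depends only on the rank and the oversampling. Multiplying $K$ and $\lambda$ by a common small factor makes the last term negligible and changes neither predictor. For fixed $m$, $d\le1$ and $n=128p$, the assertion would give an excess of $O(p^{-2}\log^3p)$. Our Theorem 3.7 gives at least $2^{-15}/(mp)$, so the assertion fails for every $(p,m)$-method.

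Each of its two ingredients can be achieved separately, provided $p\ge16d\log\kappa$. A fixed number of features suffices for every accuracy, since WNF with $m=\lceil128d\rceil$ has $\Delta\le6d/p$. The growth $p\propto\delta^{-1/2}$ also suffices, if $m$ is proportional to $p$. By Theorem 3.7, the two cannot hold together.

**The ridge.** It is essential that the upper bounds drop the original ridge. Let $K=aI$ with $n=2m$ and $a=d/(2m)$. Any $0\preceq L'\preceq K$ of rank at most $m$ satisfies
$$\tfrac1n\operatorname{tr}(I+L')^{-2}\ge\tfrac12+\tfrac12(1+a)^{-2}.$$
So if $L'$ is chosen without the responses, ridge regression with $L'$ has expected relative excess at least $d/(2m)$ on some coordinate vector.

**Noise and scope.** If the responses carry centered uncorrelated noise of variance $\varsigma^2$, least squares incurs an additional mean squared error of at most $\varsigma^2m/n$. In that case $\Delta$ measures the relative excess in squared bias, and we do not claim a factor $1+\delta$ for the total risk.

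The responses in Theorems 3.7, 3.9 and 3.10(b) lie in directions with small eigenvalues, which kernel regression fits only slightly and an SVD suppresses. Our results therefore do not conflict with the experiments of [20] on particular data sets. Apart from $c_0$, the constants have not been optimized.

## 5. Conclusion

We have studied regression on $m$ features built from $p$ kernel columns without using the responses. For $m\ge128d$ and $p\ge16d\log\kappa$, the best possible worst-case relative excess in the noise-free in-sample error has order $d^2/(mp)$. Sampling more columns than features therefore does help, as proposed in [20], but the benefit depends on the compression. Whitened Gaussian features obtain all of it, up to a constant. For fixed $d,\kappa$, large $m$ and any $p\ge2m$, the randomized SVD stays at order $(d/m)^{4/3}$, which is worse than using $m$ columns directly.
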